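# How far the evolutionary derivation of the entropy model extends: two travel modes with unequal cost sensitivities

Claude

*Autonomous unpublished manuscript*

Gasnikov, Gasnikova, Mendel and Chepurchenko derive the entropy model of the correspondence (origin–destination) matrix from pairwise exchanges among $N$ residents, with convergence in time $O(\ln N)$. They state that the derivation survives when residents may also change their travel mode. We show that it survives for all two-mode cities exactly when exchanges and mode changes are equally sensitive to cost. In the published rates the sensitivities differ by a factor of 2. For every positive ratio other than 1 and every inward-pointing Lipschitz vector field on a cube, we construct a city whose correspondence matrix follows this field, with high probability, to a prescribed accuracy on rescaled time windows of prescribed length. The costs are finite, do not depend on the flows, and differ arbitrarily little between the modes. The number of districts depends on these data but not on $N$. In particular, the matrix can oscillate for a time exponential in $N$, and the mixing time can be $e^{\Theta(N)}$, which is the largest possible order.

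## 1. Introduction

This paper locates a boundary of the evolutionary justification of Wilson's entropy model [1]. In [2] the model is obtained from a Markov process in which pairs of residents exchange homes or workplaces. The process obeys detailed balance. Theorem 1 of [2] states that after a time of order $\ln N$ the normalized correspondence matrix is within $O(N^{-1/2})$ of the solution of an entropy-linear program.

Remark 5 of [2], which also appears in [3], lets residents change their type, for instance by buying or giving up a car, and asserts that a program of the same kind results. However, the rates printed there make a change of type twice as sensitive to cost as an exchange. This factor could be corrected, but the question it raises would remain, because applied models routinely use different sensitivities for destination choice and mode choice [4, 5]. One might expect a mismatch merely to shift the equilibrium, especially if the two modes are almost identical.

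In Section 2 we describe the process and state the main result, Theorem 2: any mismatch allows the process to imitate arbitrary dynamics. From it we deduce an exponential lower bound on the mixing time, with a matching upper bound, and an example of lasting oscillations. We also give the standard argument for equal sensitivities, and a change of the exchange rule that restores convergence in general. Section 3 contains the construction and the proof of Theorem 2.

Slow relaxation of exchanges was recently observed in simulations by Zheng, Takayasu and Takayasu [6]. Their process has one mode, obeys detailed balance and has a single equilibrium. Zhang and Jarrett [7] studied chaos in a different, discrete-time gravity model. Theorems saying that a class of systems contains arbitrary dynamics go back to Smale [8]. They are known for chemical kinetics with freely designed reactions [9, 10]. The closest in spirit is the theorem of Stahl, Lake and Khemani [11] that a spin system with a designed Hamiltonian and two heat baths can simulate any local stochastic dynamics. In our setting neither the reactions nor any interaction energy can be designed. The total cost is linear in the matrix, all exchanges run at once at the rates of [2], and only the districts, their sizes and the travel costs are free.

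We let $N\to\infty$ with the city fixed. We do not estimate the number of districts or the constants in the exponents, and we make no claim that the cities constructed are typical.

## 2. The model based on exchanges and mode changes

A *city* consists of $n$ districts, rational shares $L_i/N\ge0$ of residents and $W_j/N\ge0$ of workplaces, and finite costs $T^s_{ij}>0$ of travelling from $i$ to $j$ by mode $s=\pm1$. The population $N\ge2$ runs over the values for which all $L_i,W_j$ are integers. Let $d^s_{ij}(t)$ be the number of residents of $i$ who work in $j$ and use mode $s$. The table $d(t)/N$ lies in

$$\mathrm A=\Big\{x\ge0:\ \sum_{j,s}x^s_{ij}=L_i/N,\ \ \sum_{i,s}x^s_{ij}=W_j/N\Big\}.$$

We call a pair $(i,j)$ a *cell* and write $x_{ij}=x^+_{ij}+x^-_{ij}$.

Fix $\beta,\gamma,\lambda,\tilde\lambda>0$. Two residents of the same mode $s$ in cells $(i,j)$ and $(i',j')$, where $i\ne i'$ and $j\ne j'$, exchange workplaces at rate

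$$\lambda N^{-1}\exp\Big(\frac\beta2\big(T^s_{ij}+T^s_{i'j'}-T^s_{ij'}-T^s_{i'j}\big)\Big).\tag{1}$$

An exchange of homes has the same effect on the table. Each resident changes mode at rate

$$\tilde\lambda\exp\Big(\frac{\gamma\beta}2\big(T^s_{ij}-T^{-s}_{ij}\big)\Big).\tag{2}$$

Thus $\gamma$ is the ratio of the two sensitivities. The cost functions $R(T)=\beta T/2$ and $\tilde R(T)=\beta T$ of [2] give $\gamma=2$.

The drift of $d(t)/N$ defines the mass-action system

$$\dot x=V(x),\qquad x\in\mathrm A.\tag{3}$$

Here the *flux* of an exchange is $Nx^s_{ij}x^s_{i'j'}$ times (1), and the flux of a mode change is $x^s_{ij}$ times (2). Each coordinate is consumed at a rate at most proportional to itself. Hence (3), and any system formed by a subset of its reactions, has the following property.

**(P)** A positive coordinate stays positive. If the reactants of a reaction are positive at some time, its products are positive at all later times.

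Below, $|\cdot|$ is the maximum norm, and $c,C$ are positive constants independent of $N$ and of the initial state. The first lemma is standard; see [12].

**Lemma 1.** *Fix a city and $t_*>0$, and let $x(t)$ solve (3) with $x(0)=d(0)/N$. Then for all $\varepsilon>0$*

$$P\Big(\sup_{t\le t_*}|d(t)/N-x(t)|>\varepsilon\Big)\le Ce^{-cN\varepsilon^2}.$$

**Proof.** The set $\mathrm A$ is bounded, so we may assume $\varepsilon\le1$. The process $(d(t)-d(0))/N-\int_0^tV(d/N)$ is a martingale with jumps of size $O(1/N)$ occurring at total rate $O(N)$. The exponential martingale inequality gives a bound of the stated form for its supremum. Since $V$ is Lipschitz on $\mathrm A$, Gronwall's inequality finishes the proof. ●

For equal sensitivities the conclusion of [2] holds, with constants depending on the city. The argument is classical (compare [13]) and is included for completeness.

**Theorem 1.** *Let $\gamma=1$, fix a city, and let $x^*$ minimize $\sum x^s_{ij}\ln x^s_{ij}+\beta\sum x^s_{ij}T^s_{ij}$ on $\mathrm A$. For all initial states, $\sigma\in(0,1/2)$ and $t\ge C\ln N$,*

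$$P\Big(\|d(t)/N-x^*\|_2\ge C\sqrt{\ln(\sigma^{-1})/N}\Big)\le\sigma.\tag{4}$$

**Proof.** Discard empty rows and columns. Then $x^{*s}_{ij}=A_iB_je^{-\beta T^s_{ij}}>0$ for some factors $A_i,B_j$, so at $x^*$ every reaction has the same flux as its reverse. By (P), all coordinates of a solution of (3) are positive for $t>0$.

The derivative of $\sum x\ln(x/x^*)$ along a solution is $-\sum(\phi-\phi')\ln(\phi/\phi')$, where the sum is over pairs of opposite reactions with fluxes $\phi,\phi'$. It vanishes only if $x/x^*$ is independent of $s$ and is a product of a row factor and a column factor, that is, only at $x^*$. Hence solutions converge to $x^*$, uniformly on the compact set $\mathrm A$.

The linearization at $x^*$ is $h\mapsto-\sum\phi(x^*)\,\nu\langle\nu,h/x^*\rangle$, where the reaction vectors $\nu$ span the tangent space of $\mathrm A$. On that space it is negative definite for the scalar product $\sum hh'/x^*$. Therefore, for some $t_*$, the time-$t_*$ map of (3) at least halves the distance to $x^*$ everywhere on $\mathrm A$.

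Cut $[0,t]$ into intervals of length $t_*$, counting from the right end. Let $\varepsilon_r$ be the error of Lemma 1 on the $r$-th interval, $r=0,1,\dots$. Then

$$|d(t)/N-x^*|\le2^{-\lfloor t/t_*\rfloor}+\sum_r2^{-r}\varepsilon_r.$$

With probability at least $1-\sigma$ we have $\varepsilon_r^2\le\ln(2^{r+1}C/\sigma)/(cN)$ for all $r$, and (4) follows. ●

We now state the main result. Call a Lipschitz vector field $F$ on $[0,1]^k$ *inward-pointing* if $F_i(u)\ge0$ when $u_i=0$ and $F_i(u)\le0$ when $u_i=1$. Its flow $\varphi_\tau$, $\tau\ge0$, maps the cube into itself.

**Theorem 2.** *Let $\beta,\gamma,\lambda,\tilde\lambda>0$ with $\gamma\ne1$. Let $F$ be inward-pointing and let $\varepsilon,H,\Delta>0$. There exist a city with $|T^+_{ij}-T^-_{ij}|\le\Delta$ for all $i,j$, a Lipschitz map $U:\mathrm A\to[0,1]^k$ depending only on $k$ of the entries $x_{ij}$, and constants $\kappa,t_0>0$, such that $U_t=U(d(t)/N)$ satisfies*

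$$P\Big(\sup_{0\le\tau\le H}\big|U_{t+\kappa\tau}-\varphi_\tau(U_t)\big|>\varepsilon\Big)\le Ce^{-cN}\tag{5}$$

*for every initial state and every $t\ge t_0$. Moreover, for every $u\in[0,1]^k$ and all large $N$ there is an initial state with $|U_0-u|\le\varepsilon$ from which (5) holds for every $t\ge0$.*

The proof occupies Section 3. First we draw two consequences. By the mixing time we mean the time needed, from the worst initial state, to come within total variation distance $1/4$ of the stationary law.

**Corollary 1.** *Let $\gamma\ne1$, $\Delta>0$ and $r\ge2$. There are a city with $|T^+_{ij}-T^-_{ij}|\le\Delta$ and $r$ disjoint closed subsets of $\mathrm A$ with the following property. For large $N$, each subset contains an initial state from which $d(t)/N$ stays in that subset until time $e^{cN}$, with probability at least $1-e^{-cN}$. In particular, the mixing time is at least $e^{cN}$. Conversely, every city has mixing time at most $e^{CN}$.*

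**Proof.** Take $k=1$ and $F(u)=\sin2\pi ru$. The stable zeros are $u_i=(2i-1)/(2r)$. Put $\rho=1/(4r)$ and $\varepsilon=\rho/2$. Choose $H$ so that $|u-u_i|\le\rho$ implies $|\varphi_H(u)-u_i|\le\rho/2$.

Start from the state given by Theorem 2 for $u=u_i$. As long as the event in (5) does not occur at $t=0,\kappa H,2\kappa H,\dots$, we have $|U_t-u_i|\le\rho$ at these times and $|U_t-u_i|\le3\rho/2$ between them. The sets $\{|U-u_i|\le3\rho/2\}$ are disjoint. A union bound proves the first assertion, with a smaller $c$.

For the converse, fix a table $d'$ in which everybody uses mode $+1$. The total jump rate is at most $CN$. So a given path of $K$ jumps with rates $q_1,\dots,q_K$ is followed exactly during a unit of time with probability at least $e^{-CN}q_1\cdots q_K/K!$. We reach $d'$ in two such stages.

If $b$ residents use mode $-1$, some jump of rate at least $cb$ decreases $b$ by one. Thus we can reach $b=0$ in unit time with probability at least $e^{-CN}$.

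Next let $b=\|d-d'\|_1>0$. The matrix $d-d'$ has zero margins, so it is a sum, without cancellation, of at most $n^2$ alternating cycles with positive integer weights. One weight is at least $b/(2n^3)$. An exchange between two consecutive positive cells of that cycle has rate at least $cb^2/N$ and decreases $b$ by at least 2. This gives a path to $d'$ with $K\le N$ and $q_1\cdots q_K\ge(c/N)^K(K!)^2$. Since $K!/N^K\ge e^{-N}$, its probability is also at least $e^{-CN}$.

Hence $P(d(2)=d')\ge e^{-CN}$ from every initial state, and Doeblin's coupling gives the upper bound. ●

**Corollary 2.** *Let $\gamma\ne1$ and $\Delta>0$. There are a city with $|T^+_{ij}-T^-_{ij}|\le\Delta$, a number $\kappa>0$ and, for each large $N$, an initial state such that with probability at least $1-e^{-cN}$*

$$\|d(t+\kappa)-d(t)\|_2\ge cN\quad\text{for all }t\le e^{cN}.$$

*Thus the conclusion of Theorem 1 fails for every choice of $x^*$, even one depending on $N$ and on the initial state.*

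**Proof.** Take $k=2$ and polar coordinates $(\varrho,\vartheta)$ about the centre of the square. Define $F$ by $\dot\varrho=\varrho(1/4-\varrho)$ and $\dot\vartheta=\pi\chi(\varrho)$, where $\chi$ is Lipschitz, equals 1 for $\varrho\le0.4$ and vanishes for $\varrho\ge0.5$. The annulus $\mathcal K=\{0.2\le\varrho\le0.3\}$ is forward invariant, and $\varphi_1$ maps it into its interior. Take $H=2$, and take $\varepsilon<0.05$ smaller than the distance from $\varphi_1(\mathcal K)$ to the complement of $\mathcal K$.

Start from the state given by Theorem 2 for a point with $\varrho=1/4$. As long as the event in (5) does not occur at $t=0,\kappa,2\kappa,\dots$, we have $U_t\in\mathcal K$ at these times. At every intermediate time, $U_t$ and $U_{t+\kappa}$ are within $\varepsilon$ of two points of $\mathcal K$ on opposite rays. So $|U_{t+\kappa}-U_t|\ge0.1$. It remains to use a union bound and the Lipschitz property of $U$. ●

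**Remark 1.** Unequal sensitivities become harmless if the exchange rule is modified. Introduce the composite costs of [4] and the corresponding mode shares,

$$\bar T_{ij}=-\frac1{\gamma\beta}\ln\sum_se^{-\gamma\beta T^s_{ij}},\qquad \pi^s_{ij}=e^{-\gamma\beta(T^s_{ij}-\bar T_{ij})}.$$

Let residents of any modes exchange at the rate (1) computed from $\bar T$, and let each then draw a mode from the shares of the new cell. Every reaction is now balanced at the nested logit table $A_iB_je^{-\beta\bar T_{ij}}\pi^s_{ij}\in\mathrm A$. The proof of Theorem 1 gives (4) with this table as $x^*$, for every $\gamma>0$.

## 3. The construction based on rings of districts

We build large districts whose residents almost never exchange with one another, and small districts whose residents act as intermediaries. The intermediaries play the part of enzymes running through a cycle, as in [14]. When $\gamma\ne1$, different intermediaries push the large districts towards different states, and the strength of each push can be programmed through the costs.

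Choose the unit of time so that $\tilde\lambda=1$. Put $z=\beta\Delta/2$ and $D=2k$. Let $\Gamma$ be a graph made of $D$ oriented cycles, called *rings*, of the same length $\ell\ge4$. The rings share one vertex $\circ$ and are otherwise disjoint. Every district will have only residents (a row) or only workplaces (a column). The districts and their relative sizes are as follows.

* Each edge of $\Gamma$ is a row of size 1.
* There are finitely many *broker* rows $o$, of sizes $\eta b_o$, where $b_o>0$ and $\eta>0$ is small.
* Each vertex $v\ne\circ$ is a column of size 1, and $\circ$ is a column of size $D+\eta\sum_ob_o$.
* There are a *ballast* row and a ballast column, both of size $B\ge0$.

All sizes are rational. Let $S$ be the total size of the rows. In this section $x$ is normalized as $Sd/N$, which replaces $\lambda$ in (3) by $\mu=\lambda/S$.

Each broker has a mode preference $\zeta_o\in\{z,-z\}$ and weights $a_{ov}>0$ on the vertices, with $a_{o\circ}=1$. The costs are given in the table, up to a common additive constant that makes them positive and affects no rate.

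| Cell | $\beta T^s$ |
|---|---|
| edge $(v,v')$, column $v$ (the *tail cell*) | $sz$ |
| edge $(v,v')$, column $v'$ (the *head cell*) | $-sz$ |
| broker $o$, vertex $v$ | $-\ln a_{ov}-s\zeta_o$ |
| ballast row, ballast column | $0$ |
| any other cell | $M$ |

Cells of the last kind are *expensive*, and the others are *cheap*. The large number $M$ is chosen last. Clearly $|T^+_{ij}-T^-_{ij}|\le\Delta$.

Two edges have at most one common vertex. Hence an exchange that involves only cheap cells is either between two brokers or between a broker and an edge row. In the latter case a broker's workplace moves along the edge, and the workplace of one resident of the edge row moves the opposite way.

Let us compute the rate of such a move when the modes are in equilibrium. In a cell whose mode-dependent cost is $-sz'$, with $z'=\pm z$, rule (2) gives mode $s$ the share $e^{\gamma sz'}/(2\cosh\gamma z)$. A forward move $v\to v'$ of broker $o$ needs a partner in the head cell, and the exponential in (1) equals $\sqrt{a_{ov'}/a_{ov}}\,e^{-sz}$. A backward move needs a partner in the tail cell, and the exponential is the reciprocal. Multiplying by the two mode shares and summing over $s$ gives, respectively,

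$$\sqrt{\frac{a_{ov'}}{a_{ov}}}\ \frac{\cosh(\gamma\zeta_o+(\gamma-1)z)}{2\cosh^2\gamma z},\qquad \sqrt{\frac{a_{ov}}{a_{ov'}}}\ \frac{\cosh(\gamma\zeta_o-(\gamma-1)z)}{2\cosh^2\gamma z}.\tag{6}$$

The two numerators are $\cosh((2\gamma-1)z)$ and $\cosh z$, in an order determined by the sign of $\zeta_o$. They are different because $\gamma>0$ and $\gamma\ne1$. This is the only use of the assumption on $\gamma$. So the factors following the square roots in (6) can be written as $K\theta_o$ and $K(1-\theta_o)$, where $K>0$ is common to all brokers. By choosing $\zeta_o$ we can give $\theta_o$ either of two values

$$0<\theta_-<\tfrac12<\theta_+=1-\theta_-.$$

Put $I=[\theta_-,\theta_+]$.

Think of $y_j\in[0,1]$ as the content of each tail cell of ring $j$. For $y\in[0,1]^D$, let $Q_o(y)$ be the generator of the walk on $\Gamma$ that crosses an edge $(v,v')$ of ring $j$ forwards and backwards at rates

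$$p_j\sqrt{a_{ov'}/a_{ov}},\qquad q_j\sqrt{a_{ov}/a_{ov'}},\qquad\text{where}\quad p_j=\theta_o(1-y_j),\quad q_j=(1-\theta_o)y_j.$$

Each ring can be traversed in at least one direction, so the walk is irreducible on the whole closed cube. Its stationary law $\pi_o(y)$ is therefore smooth there. The stationary net forward current is the same through all edges of ring $j$; denote it by $J_{oj}(y)$. We shall show in Lemma 5 that the city is governed by

$$\dot y=\Phi(y),\qquad\Phi_j=\sum_ob_oJ_{oj}.\tag{7}$$

To compute the currents, fix a broker and a ring $j$. Number the vertices of the ring $0,1,\dots,\ell$, where both $0$ and $\ell$ are $\circ$. Write the stationary probabilities as $\pi(\circ)a_rf_r$, so that $f_0=f_\ell=1$, and write $J_{oj}=\pi(\circ)g_j$. Then

$$g_j=\sqrt{a_ra_{r+1}}\,(p_jf_r-q_jf_{r+1}),\qquad0\le r<\ell.\tag{8}$$

Multiply by $p_j^{\ell-1-r}q_j^r/\sqrt{a_ra_{r+1}}$ and sum over $r$. The right side telescopes, and we obtain

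$$g_j=\frac{p_j^\ell-q_j^\ell}{\sum_{r=0}^{\ell-1}p_j^{\ell-1-r}q_j^r(a_ra_{r+1})^{-1/2}},\qquad J_{oj}=\frac{g_j}{1+Z_1+\dots+Z_D},\tag{9}$$

where $Z_j=\sum_{r=1}^{\ell-1}a_rf_r$ is summed over ring $j$. Since $p_j-q_j=\theta_o-y_j$, every nonempty family of brokers satisfies

$$\Phi_j(y)>0\ \text{ if }y_j<\theta_-,\qquad\Phi_j(y)<0\ \text{ if }y_j>\theta_+.\tag{10}$$

In particular, $[0,1]^D$ and $I^D$ are forward invariant for (7).

**Lemma 2.** *For $i=1,\dots,D$, let $\Lambda_i>0$ and let $G_i:I^D\to I$ be continuous and independent of $y_i$. For every $\varepsilon_1>0$ one can choose $\ell$ and a nonempty family of brokers so that $|\Phi_i(y)-\Lambda_i(G_i(y)-y_i)|\le\varepsilon_1$ on $I^D$ for all $i$.*

**Proof.** Let $\ell=2m+2$ and $\omega(y)=\ln((1-y)/y)$. Fix $i$, a value $\theta\in\{\theta_-,\theta_+\}$, and real numbers $\xi_j$ for $j\ne i$. We first show that a positive multiple of one broker's current approximates, uniformly on $I^D$, the field whose only nonzero component is the $i$-th one, equal to

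$$\frac{\theta-y_i}{\sum_{j\ne i}\cosh\big(m(\omega(y_j)-\xi_j)\big)}.\tag{11}$$

Take $\theta_o=\theta$. On ring $i$ let all weights be 1. Then (8) and (9) give $g_i=\theta-y_i$, $f_r=1$ and $Z_i=\ell-1$. On each ring $j\ne i$ put

$$a_m=Ae^{-m\xi_j'},\qquad a_{m+1}=\nu,\qquad a_{m+2}=Ae^{m\xi_j'},\qquad\text{where }\ \xi_j'=\xi_j+\ln\frac\theta{1-\theta},$$

and let the other weights be 1.

Let $\nu\to0$ with $A$ fixed. On $I^D$ the numbers $p_j,q_j$ are bounded away from zero, so the following limits are uniform. By (9), $g_j\to0$. By (8), $f_r\to(p_j/q_j)^r$ and $f_{\ell-r}\to(q_j/p_j)^r$ for $r\le m$. Also

$$\nu f_{m+1}=\big(\nu p_jf_m-g_j\sqrt{\nu/a_m}\big)/q_j\to0.$$

Hence $Z_j$ tends to $2A\cosh(m(\omega(y_j)-\xi_j))$ plus a bounded term independent of $A$. Now let $A\to\infty$. By (9), the field $2AJ_o$ tends to (11).

Next write

$$\Lambda_i(G_i-y_i)=P_i^+(\theta_+-y_i)+P_i^-(\theta_--y_i),$$

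where

$$P_i^+=\Lambda_i\frac{G_i-\theta_-}{\theta_+-\theta_-},\qquad P_i^-=\Lambda_i\frac{\theta_+-G_i}{\theta_+-\theta_-}.$$

The functions $P_i^\pm$ are nonnegative continuous functions of the variables $\omega(y_j)$, $j\ne i$. Extend them to nonnegative continuous functions of compact support on $\mathbb R^{D-1}$.

The kernel $\psi(\omega)=1/\sum_{j\ne i}\cosh\omega_j$ is positive and at most $2e^{-|\omega|}$, so it is integrable. The convolutions of $P_i^\pm$ with $m^{D-1}\psi(m\,\cdot)/\int\psi$ therefore converge uniformly to $P_i^\pm$ as $m\to\infty$. Fix one large $m$ for all $2D$ functions, and replace the convolutions by Riemann sums. The required field is now approximated by a finite combination of fields (11) with positive coefficients. Replace each of them by a broker, with $b_o$ rational. ●

The condition that $G_i$ not depend on $y_i$ is removed by giving each variable a fast copy. Auxiliary variables are used in a similar way in the theory of recurrent neural networks [15]. From now on we identify the cube of Theorem 2 with $I^k$, rescaling $F$ and $\varepsilon$. Let $\Lambda_0>0$ be a Lipschitz constant of $F$. For $y=(u,w)\in[0,1]^k\times[0,1]^k$, let $\Pi y$ be the coordinatewise projection of $u$ onto $I^k$.

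**Lemma 3.** *One can choose $\ell$, the brokers and $\tau_1>0$ so that every solution of (7) in $[0,1]^D$ satisfies*

$$\sup_{0\le\tau\le H}\big|\Pi y(\tau_0+\tau)-\varphi_\tau(\Pi y(\tau_0))\big|\le\varepsilon/3$$

*for all $\tau_0\ge\tau_1$. If $y(0)\in I^D$, this holds for all $\tau_0\ge0$.*

**Proof.** Since $F$ is inward-pointing,

$$-\Lambda_0(w_i-\theta_-)\le F_i(w)\le\Lambda_0(\theta_+-w_i)$$

on $I^k$. Thus $w+F(w)/\Lambda_0\in I^k$. By Lemma 2, for any $\Lambda>0$ and $\varepsilon_1\in(0,1)$ we can make $\Phi$ differ by at most $\varepsilon_1$ on $I^D$ from the field

$$\big(\Lambda_0(w-u)+F(w),\ \ \Lambda(u-w)\big).$$

A solution starting in $I^D$ then satisfies

$$|u-w|\le e^{-\Lambda\tau}+\frac{\max|F|+2}\Lambda,\qquad|\dot u-F(u)|\le2\Lambda_0|u-w|+\varepsilon_1.$$

Take $\Lambda$ large and $\varepsilon_1$ small. Gronwall's inequality gives $|u(\tau)-\varphi_\tau(u(0))|\le\varepsilon/6$ on $[0,H]$ for every starting point in $I^D$.

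Now $\Phi$ is fixed and Lipschitz. So the estimate of the lemma holds whenever $y(\tau_0)$ lies in a small enough neighbourhood of $I^D$. By (10) and compactness, all solutions enter this neighbourhood by a common time $\tau_1$ and stay there. ●

We return to the full system (3). Let $E(t)$ be the total content of the expensive cells. Let $R(t)$ be the total flux of the exchanges that have an expensive cell among their four cells. Some rate constants grow without bound as $M\to\infty$, so these exchanges need a separate argument.

**Lemma 4.** *Fix all parameters except $M$, and let $\rho,t_*>0$. There are $M$ and $t_1$ such that every solution of (3) satisfies $E(t)\le\rho$ and $\int_t^{t+t_*}R\le\rho$ for all $t\ge t_1$. If $E(0)=0$, this holds for all $t\ge0$.*

**Proof.** Call an exchange *raising*, *neutral* or *lowering* according to its effect on $E$. Raising exchanges have rate constants $O(e^{-M/2})$. Neutral ones have rate constants independent of $M$, and those counted in $R$ have flux $O(E)$. The integrated lowering flux is at most the initial value of $E$ plus twice the integrated raising flux. Hence, with $C$ independent of $M$, for all $h\ge0$

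$$E(t+h)\le E(t)+Che^{-M/2},\qquad\int_t^{t+h}R\le C(1+h)\big(E(t)+he^{-M/2}\big).\tag{12}$$

By the second inequality, it is enough to prove the assertion about $E$ for every $\rho>0$ and all large $M$. By the first, this follows from the next claim, which brings $E$ below $2\rho/3$ in bounded time and keeps it there at integer times.

*Claim: there is $\chi>0$ such that, for all large $M$, $E(0)\ge\rho/3$ implies $E(1)\le E(0)-\chi$.*

Suppose not. Then there is a sequence of solutions with $M\to\infty$, $E(0)\ge\rho/3$ and $E(1)\ge E(0)-o(1)$. Their integrated raising fluxes on $[0,1]$ tend to zero, and hence so do their integrated lowering fluxes. A subsequence converges uniformly to a solution $x$ of the system formed by the mode changes and the neutral exchanges, and this solution has $E\ge\rho/3$. The lowering rate constants are bounded below, so in this limit the two reactants of a lowering exchange are never both positive.

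By (P), the support of $x(t)$ is nondecreasing, so it is constant on some time interval. On that interval, again by (P), it consists of both modes of each cell of some set $\Sigma$, and $\Sigma$ is closed under neutral exchanges. No two cells of $\Sigma$ admit a lowering exchange.

There is a table $\bar x$ with the same margins supported on cheap cells. It splits each edge row equally between its ends, sends all brokers to $\circ$, and sends the ballast row to the ballast column. The difference $x-\bar x$, summed over modes, has zero margins and is positive in some expensive cell. That cell therefore lies on a cycle of cells in which the signs of the difference alternate. So there are distinct rows $i_0,\dots,i_r$ and distinct columns $j_0,\dots,j_r$, with $r\ge1$, such that

* $(i_0,j_0)$ is expensive;
* all cells $(i_a,j_a)$ belong to $\Sigma$;
* all cells $(i_a,j_{a+1})$ are cheap, where $j_{r+1}=j_0$.

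Take a configuration with these three properties and the least $r$. The exchange of $(i_0,j_0)$ with $(i_1,j_1)$ produces the cheap cell $(i_0,j_1)$ and the cell $(i_1,j_0)$. It is not lowering, so it is neutral, and $(i_1,j_0)$ is an expensive cell of $\Sigma$. Since $(i_r,j_0)$ is cheap, $r\ge2$. But then the rows $i_1,\dots,i_r$ and the columns $j_0,j_2,\dots,j_r$ form a shorter configuration, a contradiction. ●

For a table $x$, define $y_j\in[0,1]$ as the content, summed over modes, of the tail cell of the first edge of ring $j$. Put $\kappa=1/(K\mu\eta)$. The next lemma uses the corrector method of averaging theory [16].

**Lemma 5.** *Fix $\ell$, the brokers and $H'>0$. Let $\eta$ be small and $\mu\le\eta^2$. Suppose a solution of (3) has $E\le\eta^2$ on $[0,\kappa H']$ and $\int_0^{\kappa H'}R\le\eta^2$. Then for $\tau\le H'$ the vector $y(\kappa\tau)$ is within $O(\eta)$ of the solution of (7) with the same initial value. The constant does not depend on $\eta,\mu,B,M$ or the solution.*

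**Proof.** All constants in this proof have the stated independence. Using the row and column sums successively along ring $j$, we find that all its tail cells contain $y_j+O(\eta)$ and all its head cells contain $1-y_j+O(\eta)$.

For a cheap cell $\alpha$ other than the ballast cell, with mode-dependent cost $-sz_\alpha$, put

$$\delta_\alpha=x^+_\alpha-\frac{e^{\gamma z_\alpha}}{2\cosh\gamma z}\,x_\alpha .$$

By (2), $\dot\delta_\alpha=-2\cosh(\gamma z)\,\delta_\alpha+O(\mu+R)$. Therefore

$$\int_0^{\kappa H'}|\delta|=O(1+\mu\kappa)=O(1/\eta).$$

Since $\mu\le\eta^2$, the function $\mathcal E=\mu\eta^2+\mu|\delta|+R$ satisfies

$$\int_0^{\kappa H'}\mathcal E=O(\eta).\tag{13}$$

Let $x_o=(x_{ov})_{v\in\Gamma}$, regarded as a row vector. Its entries sum to $\eta b_o+O(\eta^2)$. Let $\iota_{oj}(y)$ be the column vector such that $\pi\iota_{oj}$ is the net forward current of the walk $Q_o(y)$ through the first edge of ring $j$, for any distribution $\pi$. Thus $\pi_o\iota_{oj}=J_{oj}$. Exchanges between two brokers that involve only cheap cells have flux $O(\mu\eta^2)$. Using (6) for the exchanges between brokers and edge rows, we get

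$$\dot x_o=K\mu\,x_oQ_o(y)+O(\mathcal E),\qquad\dot y_j=K\mu\sum_ox_o\iota_{oj}(y)+O(\mathcal E).$$

By irreducibility, the vector $h_{oj}=(\mathbf 1\pi_o-Q_o)^{-1}\iota_{oj}$ is a smooth function of $y\in[0,1]^D$. It satisfies $\iota_{oj}+Q_oh_{oj}=J_{oj}\mathbf 1$. Put

$$\tilde y_j=y_j+\sum_ox_oh_{oj}(y)=y_j+O(\eta).$$

When we differentiate $\tilde y_j$, the term containing the derivative of $h_{oj}$ is $O(\eta|\dot y|)=O(\mathcal E)$. Hence

$$\frac{d\tilde y_j}{dt}=K\mu\sum_o(x_o\mathbf 1)J_{oj}(y)+O(\mathcal E)=\kappa^{-1}\Phi_j(y)+O(\mathcal E).$$

By (13),

$$y(\kappa\tau)=y(0)+\int_0^\tau\Phi(y(\kappa\tau'))\,d\tau'+O(\eta),$$

and Gronwall's inequality completes the proof. ●

**Proof of Theorem 2.** Put $U=\Pi y$ and $\varepsilon'=\varepsilon/(3+3e^{\Lambda_0H})$. A uniform change of at most $\varepsilon'$ in a path $y(\cdot)$ changes the supremum in (5) by at most $\varepsilon/3$. Choose the parameters in this order.

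1. Take $\ell$, the brokers and $\tau_1$ from Lemma 3, and put $H'=\tau_1+H$.
2. Take a rational $\eta$ so small that the error in Lemma 5 is at most $\varepsilon'$.
3. Take a rational $B$ so large that $\mu=\lambda/S\le\eta^2$.
4. Take $M$ and $t_1$ from Lemma 4 with $\rho=\eta^2$ and $t_*=\kappa H'$, and put $t_0=t_1+\kappa\tau_1$.

Consider first a solution of (3). Apply Lemma 5 starting from time $t_1$, and then Lemma 3. The supremum in (5), computed for this solution at $t=t_0$, is at most $2\varepsilon/3$.

Call an initial state *prepared* if $E(0)=0$ and $y(0)\in I^D$. From a prepared state the same bound holds at every $t\ge0$, by Lemma 5 started at time $\max(0,t-\kappa\tau_1)$.

Now apply Lemma 1 on $[0,t_0+\kappa H]$ with accuracy $\varepsilon'/S$. This gives (5) at $t=t_0$ for every initial state, and at all $t\le t_0$ for prepared states. For $t>t_0$, use the Markov property at time $t-t_0$.

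It remains to exhibit prepared states. Given $y\in I^D$, put $y_j$ in every tail cell and $1-y_j$ in every head cell of ring $j$. Send the brokers to $\circ$ and the ballast row to the ballast column, and give everybody mode $+1$. This table has the required margins. It is a state of the process whenever all $y_j$ are multiples of $S/N$. So for large $N$ we can place $U_0$ within $\varepsilon$ of any given point. ●

**Remark 2.** The ballast serves only to make exchanges slow compared with mode changes, and it may contain most of the population. If mode changes are already fast, namely $\lambda/\tilde\lambda\le\eta^2$, we can take $B=0$. Then all but an $O(\eta)$ share of the residents live in the edge rows of the rings. The interval $I$ is short when $\Delta$ is small, and it tends to $[0,1]$ as $\Delta\to\infty$.

**Remark 3.** The costs can be realized as shortest travel times. Join every residential district to every business district by a direct road. Take the common additive constant so large that any two costs differ by a factor less than 3. Then each direct road is a shortest route, for both modes.

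The construction suggests three further questions. The first is how few districts suffice for two metastable states or for oscillations. The second is where the stationary law concentrates, since our results describe exponentially long but finite times. The third is whether Theorem 2 holds for other forms of the rates, such as the Metropolis rule used in [6].

## LIST OF CITED LITERATURE

1. *Wilson A.G.* Entropy in urban and regional modelling. London: Pion, 1970.
2. *Gasnikov A.V., Gasnikova E.V., Mendel M.A., Chepurchenko K.V.* Evolutionary derivations of the entropy model for calculating the correspondence matrix // arXiv e-print, August 2015. [in Russian]
3. *Gasnikov A.V., Dorn Yu.V., Nesterov Yu.E., Shpirko S.V.* On the three-stage version of stable dynamic model // Matem. Mod. 2014. V. 26. No. 6. P. 34–70. arXiv:1405.7630
4. *Williams H.C.W.L.* On the formation of travel demand models and economic evaluation measures of user benefit // Environment and Planning A. 1977. V. 9. P. 285–344.
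5. *Ortúzar J.D., Willumsen L.G.* Modelling transport. Wiley, 2011.
6. *Zheng Y.Y., Takayasu H., Takayasu M.* Glassy dynamics of metropolitan human mobility frozen near the gravitational equilibrium // e-print, 2026. arXiv:2609.29057
7. *Zhang X., Jarrett D.F.* Chaos in a dynamic model of traffic flows in an origin-destination network // Chaos. 1998. V. 8. No. 2.
8. *Smale S.* On the differential equations of species in competition // J. Math. Biol. 1976. V. 3. P. 5–7.
9. *Soloveichik D., Seelig G., Winfree E.* DNA as a universal substrate for chemical kinetics // Proc. Natl. Acad. Sci. USA. 2010. V. 107. P. 5393–5398.
10. *Dack A., Qureshi B., Ouldridge T.E., Plesa T.* Recurrent neural chemical reaction networks that approximate arbitrary dynamics // e-print, 2024. arXiv:2406.03456
11. *Stahl C., Lake E., Khemani V.* Brownian ratchets and pumps universally simulate many-body active dynamics // e-print, 2026. arXiv:2607.01231
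12. *Darling R.W.R., Norris J.R.* Differential equation approximations for Markov chains // Probability Surveys. 2008. V. 5. P. 37–79.
13. *Horn F., Jackson R.* General mass action kinetics // Arch. Rational Mech. Anal. 1972. V. 47. P. 81–116.
14. *Hill T.L.* Free energy transduction and biochemical cycle kinetics. Springer, 1989.
15. *Funahashi K., Nakamura Y.* Approximation of dynamical systems by continuous time recurrent neural networks // Neural Networks. 1993. V. 6. P. 801–806.
16. *Pavliotis G.A., Stuart A.M.* Multiscale methods: averaging and homogenization. Springer, 2008.
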